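# Relaxation thresholds for the local linear convergence of asynchronous parallel nonlinear AOR methods without strict complementarity

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bai (1998) proved that the asynchronous parallel nonlinear multisplitting accelerated overrelaxation (AOR) method and its Newton-like version converge locally to a strictly complementary solution of a nonlinear complementarity problem if the Jacobi matrix at that solution is an H-matrix. We remove both hypotheses. For splittings compatible with the Jacobi matrix, under explicit conditions on its diagonal, and for $0\le r\le\omega<2$, we give for each method a necessary and sufficient condition for local linear convergence, uniform over the schedules and the stored starting vectors. For the AOR method the condition is that an explicit nonnegative matrix has spectral radius less than one. For the Newton-like method it is an explicit system of inequalities, valid when the diagonal entries at the degenerate indices lie in $(1/2,2)$. For fully degenerate linear problems with an M-matrix of unit diagonal and Jacobi spectral radius $\varrho\in(0,1)$, the classical bound $2/(1+\varrho)$ on $\omega$ is replaced by $2-\varrho$ and $\min\{2,1/\varrho\}$, respectively.

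*AMS classification:* 65H10; 65Y05; 90C33

*Keywords:* Nonlinear complementarity problem; Nonlinear multisplitting; Asynchronous iteration; Degenerate solution; Local convergence

## 1. Introduction

Let $F=(f_1,\dots,f_n)^T:R^n\to R^n$ be continuously differentiable. We study the nonlinear complementarity problem

$$\mathrm{NCP}(F):\qquad x\ge0,\quad F(x)\ge0,\quad x^TF(x)=0 .$$

An index $m$ is *degenerate* at a solution $x^*$ if $x_m^*=f_m(x^*)=0$. The solution is *strictly complementary* if it has no degenerate index.

Building on the nonlinear multisplittings of Frommer [11] and the synchronous methods of Bai and Wang [4], Bai [1] introduced an asynchronous multisplitting AOR method (Method I) and a Newton-like version of it (Method II). Both relax Mangasarian's equations [13] for the NCP($F$). Theorems 4.1 and 4.2 of [1] give local convergence for

$$0\le r\le\omega,\qquad 0<\omega<\frac{2}{1+\rho(|D|^{-1}|D-F'(x^*)|)},\qquad D=\operatorname{diag}F'(x^*),\tag{1.1}$$

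when $F'(x^*)$ is an H-matrix, the splittings are compatible with it, and $x_m^*\,\partial f_m(x^*)/\partial x_m+f_m(x^*)\ne0$ for all $m$. The last hypothesis forces strict complementarity. The proof, a reduction to the theory of nonsingular equations in [5], depends on it, because every degenerate index gives a zero row in the Jacobi matrix of Mangasarian's equations.

Other asynchronous theories cover linear complementarity problems, degenerate or not, whose matrix is an H-matrix with positive diagonal [2, 3]; see also the review [12]. Modulus-based multisplitting methods cover special classes of nonlinear problems with such a matrix or a positive definite one [18, 19]. These are sufficient conditions. For linear equations, Chazan and Miranker [7] found a necessary and sufficient one. At degenerate solutions, the full Newton method for smooth reformulations was studied by Oberlin and Wright [15] and by Fischer, Izmailov and Jelitte [10]. Under regularity conditions it converges linearly from a starlike domain, which need not be a neighborhood of the solution.

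In this paper we assume neither strict complementarity nor the H-matrix property. We keep part of the compatibility hypothesis of [1]. The diagonal entries of $F'(x^*)$ must be nonzero where $x_m^*>0$. At degenerate indices they must be positive for Method I and lie in $(1/2,2)$ for Method II. Under these assumptions we determine, for each method, all pairs $0\le r\le\omega<2$ for which it converges linearly from a full neighborhood of $x^*$, in the uniform sense of Definition 2.1. The results contain both theorems of [1]. They show that degeneracy can enlarge the range of $\omega$, and that Method II can then have a larger range than Method I. We also prove that the interval $(1/2,2)$ cannot be widened, and that a scaling of Method II removes this restriction if the approximate diagonal derivatives are nonzero.

Several of our tools are classical. Nested boxes and weighted maximum norms for asynchronous iterations are due to Bertsekas [6] and El Tarazi [9]. The use of stored values to force divergence comes from [7]. Splitting a matrix into its positive and negative parts to propagate two-sided bounds is the method of monotone decomposition [8]; bounds involving only the positive couplings are also known for linear-threshold networks [17]. The proof of Lemma 3.2(ii) is a standard argument of nonlinear Perron–Frobenius theory, cf. [14].

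## 2. Formulations of the methods

Write $t^+=\max\{t,0\}$ and $t^-=\max\{-t,0\}$. These operations, absolute values and inequalities act entrywise on vectors and matrices. The norm is the maximum norm.

A nonlinear multisplitting $(F^{(i)},E_i)$, $i=1,\dots,\alpha$, consists of

(a) continuously differentiable mappings $F^{(i)}=(f^{(i)}_m):R^n\times R^n\to R^n$ with $F^{(i)}(x;x)=F(x)$;

(b) nonempty sets $J_i$ with union $\{1,\dots,n\}$;

(c) matrices $E_i=\operatorname{diag}(e_m^{(i)})\ge0$ with $\sum_iE_i=I$ and $e^{(i)}_m=0$ for $m\notin J_i$.

A *schedule* specifies for each step $p$ sets $J_i(p)\subseteq J_i$, not all empty, and integers $0\le s_m^{(i)}(p)\le p$. Each $m\in J_i$ must belong to infinitely many $J_i(p)$, and $s(p)=\min_{i,m}s_m^{(i)}(p)$ must tend to infinity.

Put

$$G(a,b)=ab-(a^-)^2-(b^-)^2,$$

$$\eta(a,b,H)=\partial_aG+H\partial_bG=b^++Ha^++(2-H)a^-+(2H-1)b^- .\tag{2.1}$$

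Then $-2G=(a-b)^2-a|a|-b|b|$ is the function used in [1]. Inspection of the four quadrants shows that $G(a,b)$ has the sign of $\min\{a,b\}$.

Let $r\ge0$ and $\omega>0$. At step $p$, processor $i$ reads the vector $x$ with components $x_m=x_m^{s_m^{(i)}(p)}$ and sets $y=x$. For each $m\in J_i(p)$, in increasing order, it computes a number $\hat x_m$ from the current pair $(x,y)$ and sets

$$y_m:=x_m+r(\hat x_m-x_m),\qquad x_m^{p,i}=x_m+\omega(\hat x_m-x_m).$$

For $m\notin J_i(p)$ it sets $x_m^{p,i}=x_m^p$. The next iterate is

$$x^{p+1}=\sum_{i=1}^\alpha E_ix^{p,i}.\tag{2.2}$$

The two methods of [1] differ in the choice of $\hat x_m$.

**Method I.** *$\hat x_m$ is the root $\xi$ near $x_m^*$ of*

$$G\big(\xi,f_m^{(i)}(x;y_1,\dots,y_{m-1},\xi,y_{m+1},\dots,y_n)\big)=0 .$$

**Method II.** *With $f=f_m^{(i)}(x;y)$ and a given approximate derivative $H=H_{mm}^{(i)}(x;y)$,*

$$\hat x_m=x_m-\frac{G(x_m,f)}{\eta(x_m,f,H)} .\tag{2.3}$$

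*The quotient is taken to be zero when its numerator is zero.*

The state of an iteration with delays consists of all the stored iterates. We therefore allow a *run* to begin with any finite list $x^0,\dots,x^{p_0}$ and to perform the steps $p\ge p_0$. The setting of [1] is $p_0=0$.

Progress is measured by complete cycles. Given $p_k$, let $p_k'\ge p_k$ be the least integer such that $s(p)\ge p_k$ for all $p\ge p'_k$. Let $p_{k+1}$ be the least integer such that $\bigcup_{p_k'\le p<p_{k+1}}J_i(p)=J_i$ for all $i$. These integers are finite for every schedule.

**Definition 2.1.** The solution $x^*$ is a *linear attraction point* of a method if there are $\delta,C>0$ and $q\in(0,1)$ such that every run with $\varepsilon_0:=\max_{p\le p_0}\|x^p-x^*\|\le\delta$ is well defined and satisfies

$$\|x^p-x^*\|\le Cq^k\varepsilon_0\qquad(p\ge p_k,\ k=0,1,\dots).\tag{2.4}$$

It is *unstable* if some fixed neighborhood of $x^*$ is left by runs with arbitrarily small $\varepsilon_0$.

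A linear attraction point is an attraction point in the sense of [1]. If the delays and the gaps between updates are bounded, then (2.4) gives R-linear convergence in $p$.

## 3. Preliminaries

We use the following facts about a square matrix $W\ge0$; see [16]. The spectral radius $\rho(W)$ is an eigenvalue with a nonnegative eigenvector. We have $\rho(W)<1$ if and only if $Ww<w$ for some $w>0$. If $|V|\le W$, then $\rho(V)\le\rho(W)$, and the inequality is strict when $W$ is irreducible and $|V|\ne W$.

Fix a solution $x^*$, and put $A=(A_{mj})=F'(x^*)$ and $d_m=A_{mm}$. Let $\partial_1f^{(i)}_{mj}$ and $\partial_2f^{(i)}_{mj}$ be the derivatives of $f_m^{(i)}(x;y)$ with respect to $x_j$ and $y_j$ at $(x^*;x^*)$. Their sum is $A_{mj}$. Define

$$\mathcal P=\{m:x_m^*>0\},\quad \mathcal Z=\{m:x_m^*=f_m(x^*)=0\},\quad \mathcal N=\{m:f_m(x^*)>0\},\quad \mathcal S=\mathcal P\cup\mathcal Z .$$

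Our assumptions are as follows.

**(A1)** $d_m\neq0$ for $m\in\mathcal P$, and $d_m>0$ for $m\in\mathcal Z$.

**(A2)** For all $i$ and $m\in\mathcal S\cap J_i$, we have $\partial_2f^{(i)}_{mm}=d_m$. If also $j\in\mathcal S\cap J_i$ and $j<m$, then $\partial_2f^{(i)}_{mj}$ lies in the closed interval between $0$ and $A_{mj}$.

**(A3)** Each $H_{mm}^{(i)}$ is continuous near $(x^*;x^*)$, and $H^{(i)}_{mm}(x^*;x^*)=d_m$ for $m\in\mathcal S\cap J_i$.

**(A4)** $1/2<d_m<2$ for $m\in\mathcal Z$.

Assumption (A2) holds, for example, if $F^{(i)}(x;y)=F(y)$. In this section we assume (A1)–(A2) for Method I and (A1)–(A4) for Method II.

Let $B=(B_{mj})_{m,j\in\mathcal S}$ have zero diagonal and $B_{mj}=-A_{mj}/d_m$ for $j\ne m$. Let $I_{\mathcal P}$ be diagonal, with entries $1$ on $\mathcal P$ and $0$ on $\mathcal Z$. Put

$$K=\begin{pmatrix}B^+&B^-\\ I_{\mathcal P}B^-&I_{\mathcal P}B^+\end{pmatrix}.\tag{3.1}$$

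A nonnegative vector $w=(u,l)\in R^{\mathcal S}\times R^{\mathcal S}$ describes the box $[w]=\{z:-l\le z\le u\}$. We always write

$$\beta=B^+u+B^-l,\qquad\gamma=B^-u+B^+l .\tag{3.2}$$

Since $B_{mm}=0$, the pairs $(z_m,(Bz)_m)$ with $z\in[w]$ fill exactly the rectangle

$$R_m(w)=[-l_m,u_m]\times[-\gamma_m,\beta_m].$$

Let $\pi_m(c)=c$ for $m\in\mathcal P$ and $\pi_m(c)=c^+$ for $m\in\mathcal Z$. The two components of $Kw$ belonging to $m$ are the maxima of $\pi_m$ and $-\pi_m$ on $[-\gamma_m,\beta_m]$. For $m\in\mathcal S$ define

$$\psi_m(a,c)=\begin{cases}\dfrac{G(a,d_m(a-c))}{\eta(a,d_m(a-c),d_m)}&\text{for Method II and }m\in\mathcal Z,\\[2mm] a-\pi_m(c)&\text{otherwise.}\end{cases}\tag{3.3}$$

If $H$ stays in a compact subset of $(1/2,2)$, then (2.1) bounds $\eta$ below by a positive multiple of $|a|+|b|$, while $|G|\le(|a|+|b|)^2$. Hence $G/\eta$, with the value $0$ at $a=b=0$, is continuous on $R^2\times(1/2,2)$. It is positively homogeneous of degree one in $(a,b)$. Thus every $\psi_m$ is continuous and positively homogeneous, and

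$$\operatorname{sign}\psi_m(a,c)=\operatorname{sign}\,(a-\pi_m(c)).\tag{3.4}$$

**Lemma 3.1.** *Let $m\in J_i$, $x=x^*+z$ and $y=x^*+\tilde z$, with $\tilde z_m=z_m$. For small $\varepsilon=\max\{\|z\|,\|\tilde z\|\}$, the number $\hat x_m$ is well defined and continuous in $(x,y)$, and*

$$\hat x_m-x_m=\begin{cases}-\psi_m(z_m,c)+o(\varepsilon),&m\in\mathcal S,\\-z_m+o(\varepsilon),&m\in\mathcal N,\end{cases}$$

*where*

$$c=-\frac1{d_m}\sum_{j\ne m}\big(\partial_1f^{(i)}_{mj}\,z_j+\partial_2f^{(i)}_{mj}\,\tilde z_j\big).\tag{3.5}$$

**Proof.** For $m\in\mathcal S$, (A2) gives $\partial_1f_{mm}^{(i)}=0$. With $y_m$ replaced by $x_m^*+\zeta$, we therefore have

$$f_m^{(i)}=d_m(\zeta-c)+o(\varepsilon+|\zeta|).\tag{3.6}$$

Consider Method I. For $m\in\mathcal N$, the function $f_m^{(i)}$ is locally positive, so the only local root is $0$. For $m\in\mathcal S$, the implicit function theorem gives a locally unique zero $\zeta(x,y)=c+o(\varepsilon)$ of (3.6), continuous in $(x,y)$. If $m\in\mathcal P$, the root is $x_m^*+\zeta(x,y)$. If $m\in\mathcal Z$, then $f_m^{(i)}$ is locally strictly increasing in $\zeta$, so the only local root is $\zeta(x,y)^+$.

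Consider Method II, and write $f=f_m^{(i)}(x;y)$. For $m\in\mathcal P$ we have $G=x_m^*f+O(\varepsilon^2)$ and $\eta=d_mx_m^*+o(1)$. For $m\in\mathcal N$ we have $G=z_mf_m(x^*)+O(\varepsilon^2)$ and $\eta=f_m(x^*)+o(1)$. Together with (3.6), these give the assertions in both cases. For $m\in\mathcal Z$, homogeneity gives

$$x_m-\hat x_m=\varepsilon\,(G/\eta)(z_m/\varepsilon,f/\varepsilon,H).$$

Here $f/\varepsilon=d_m(z_m-c)/\varepsilon+o(1)$ and $H=d_m+o(1)$. The assertions follow from the continuity of $G/\eta$, which is uniform on compact sets. □

For $0<\omega<2$ put $\varphi_m(a,c)=a-\omega\psi_m(a,c)$ and

$$\Phi_\omega(w)=\Big(\big(\max_{R_m(w)}\varphi_m\big)_{m\in\mathcal S},\ \big(\max_{R_m(w)}(-\varphi_m)\big)_{m\in\mathcal S}\Big).$$

This is a continuous mapping of the nonnegative orthant into itself. We call $\omega\in(0,2)$ *admissible* if $\Phi_\omega(w)<w$ for some $w>0$. If $\mathcal S=\emptyset$, every such $\omega$ is admissible, and the spectral radius of an empty matrix is taken to be zero.

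**Lemma 3.2.** *(i) The admissible values form an interval $(0,\omega^*)$ with $0\le\omega^*\le2$. If $\omega^*>0$, then $\rho(K)<1$.*

*(ii) If $\omega\in(0,2)$ and $\omega\ge\omega^*$, then $\Phi_\omega(w)\ge w$ for some nonzero $w\ge0$.*

*(iii) If $\omega^*<\omega<2$, and either $\omega^*>0$ or $\rho(K)>1$, then $\Phi_\omega(w)\ge\lambda w$ for some $\lambda>1$ and some nonzero $w\ge0$.*

**Proof.** Evaluate $\varphi_m$ at $(u_m,\beta_m)$ and $(-l_m,-\gamma_m)$, and use (3.4). For every component $j$ of $w$ this gives

$$(Kw)_j\ge w_j\ \Rightarrow\ \Phi_\omega(w)_j\ge w_j,\qquad (Kw)_j>w_j\ \Rightarrow\ \Phi_\omega(w)_j>w_j.\tag{3.7}$$

(i) The admissible set is open by continuity. For $0<\omega'<\omega$ we have

$$\Phi_{\omega'}(w)\le(1-\omega'/\omega)w+(\omega'/\omega)\Phi_\omega(w),$$

so it is an interval of the stated form. By (3.7), $\Phi_\omega(w)<w$ implies $Kw<w$.

(ii) Let $\mathbf 1$ be the vector of ones and let $\varepsilon>0$. Apply Brouwer's theorem on the unit simplex to the normalization of $\Phi_\omega(w)+\varepsilon\mathbf 1$. It gives a point $w_\varepsilon>0$ of the simplex with $\Phi_\omega(w_\varepsilon)+\varepsilon\mathbf 1=\lambda_\varepsilon w_\varepsilon$. Since $\omega$ is not admissible, $\lambda_\varepsilon>1$. Any limit point of $w_\varepsilon$ as $\varepsilon\to0$ has the required property.

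(iii) It suffices to find a nonzero $w\ge0$ with $\Phi_\omega(w)_j>w_j$ on the support of $w$. If $\rho(K)>1$, a nonnegative eigenvector for $\rho(K)$ has this property by (3.7).

Let $\omega^*>0$, and choose by (ii) a nonzero $w\ge0$ with $\Phi_{\omega^*}(w)\ge w$. We claim that for each $j$

$$\Phi_\omega(w)_j>w_j\quad\text{or}\quad(Kw)_j\ge w_j .\tag{3.8}$$

Suppose that $w_j$ is the component $u_m$. Some $(a,c)\in R_m(w)$ satisfies $a-\omega^*\psi_m(a,c)\ge u_m\ge a$. If $\psi_m(a,c)<0$, the first alternative holds. Otherwise $\psi_m(a,c)=0$ and $u_m=a=\pi_m(c)$, so the second holds. The components $l_m$ are treated in the same way with signs reversed.

By (i) there is $v>0$ with $Kv<v$. Let $w'$ equal $w-\varepsilon v$ on the support of $w$ and zero elsewhere, where $\varepsilon>0$ is small. The first alternative in (3.8) persists for $w'$ by continuity. If $j$ is in the support and the second alternative holds, then

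$$(Kw')_j\ge w_j-\varepsilon(Kv)_j>w_j',$$

and (3.7) applies. Thus $w'$ has the required property. □

To construct divergent runs we use special schedules. In an *elementary step at $m$*, we have $J_i(p)=J_i\cap\{m\}$ for all $i$, and all processors read the same vector $x^*+z$. The step replaces the $m$th error component by a value $T_m(z)$ and leaves the others unchanged. By Lemma 3.1, $T_m$ is continuous near $0$, $T_m(0)=0$, and, when $z$ vanishes on $\mathcal N$,

$$T_m(z)=\varphi_m(z_m,(Bz_{\mathcal S})_m)+o(\|z\|)\quad(m\in\mathcal S).\tag{3.9}$$

For such $z$ and $m\in\mathcal N$ we have $T_m(z)=0$, because $G(0,b)=0$ for $b>0$.

A *run with $L$ rounds* has times $p_0\le\tau_0<\dots<\tau_L$. Round $j$ consists of elementary steps $\tau_{j-1}\le p<\tau_j$ and updates every index. For $j\ge2$ it reads only iterates produced in rounds $j-1$ and $j$. From time $\tau_L$ on, $J_i(p)=J_i$ and $s(p)=p$. For such a run,

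$$p_k\le\tau_{2k}\qquad(2k\le L).\tag{3.10}$$

Indeed, if $p_k\le\tau_{2k}$ and $2k+2\le L$, then $p_k'\le\tau_{2k+1}$, and hence $p_{k+1}\le\tau_{2k+2}$.

**Lemma 3.3.** *Let $r\ge0$ and $0<\omega<2$. If $\max\{r,\omega\}<\omega^*$, then $x^*$ is a linear attraction point. If $\omega\ge\omega^*$, it is not. Under the hypotheses of Lemma 3.2(iii), it is unstable.*

**Proof.** *Sufficiency.* Put $\bar\omega=\max\{r,\omega\}$ and choose $w>0$ with $\Phi_{\bar\omega}(w)<w$. Let $\Omega_m=[-l_m,u_m]$ for $m\in\mathcal S$. By continuity there are $\sigma_0>0$ and $\lambda_0\in(0,1)$ such that

$$a-\bar\omega\psi_m(a,c)\in\lambda_0\Omega_m\quad\text{for }a\in\Omega_m,\ -\gamma_m-\sigma_0\le c\le\beta_m+\sigma_0 .$$

Put $\Omega_m=[-\sigma,\sigma]$ for $m\in\mathcal N$, and $\Omega=\prod_{m=1}^n\Omega_m$. Choose $\sigma>0$ so small that the indices $j\in\mathcal N$ contribute at most $\sigma_0$ in modulus to (3.5) whenever $z,\tilde z\in\Omega$.

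Suppose that processor $i$ treats $m\in\mathcal S$ with $z,\tilde z\in t\Omega$. For $j\in\mathcal S\setminus\{m\}$, either $\tilde z_j=z_j$, or $j<m$ and $j\in J_i$. By (A2), the contribution of $j$ to (3.5) is in both cases $B_{mj}\bar z_j$, with $\bar z_j$ between $z_j$ and $\tilde z_j$. Hence $-\gamma_m-\sigma_0\le c/t\le\beta_m+\sigma_0$.

Fix $\lambda$ with $\max\{\lambda_0,|1-\bar\omega|\}<\lambda<1$. By Lemma 3.1 there is $t_0>0$ such that, for $0<t\le t_0$ and $z,\tilde z\in t\Omega$ as above,

$$z_m+\bar\omega(\hat x_m-x_m)\in\lambda t\Omega_m .$$

This holds for $m\in\mathcal N$ as well. Taking convex combinations with $z_m$, we obtain for the new values

$$y_m-x_m^*\in t\Omega_m,\qquad x_m^{p,i}-x_m^*\in\lambda_1t\Omega_m,\qquad\lambda_1=1-(1-\lambda)\omega/\bar\omega<1.\tag{3.11}$$

By induction along the sweep, (3.11) holds for all $m\in J_i(p)$ whenever the vector read lies in $x^*+t\Omega$. By (2.2), a run that begins in $x^*+t\Omega$ is therefore well defined and stays there.

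Let $q=1-(1-\lambda_1)/\alpha$, so that $\lambda_1\le q<1$. Suppose that $x^p-x^*\in q^kt\Omega$ for all $p\ge p_k$. For $p\ge p_k'$, the error $x_m^{p+1}-x_m^*$ is a convex combination of $x_m^p-x_m^*$ and points of $\lambda_1q^kt\Omega_m$. Some processor has $e^{(i)}_m\ge1/\alpha$, and it treats $m$ at a step in $[p_k',p_{k+1})$. That step brings the error into $q^{k+1}t\Omega_m$, and later steps keep it there. Thus $x^p-x^*\in q^{k+1}t\Omega$ for $p\ge p_{k+1}$. Since $\Omega$ is a bounded neighborhood of $0$, we may take $t$ proportional to $\varepsilon_0$, and (2.4) follows.

*Necessity and instability.* Suppose that $\Phi_\omega(w)\ge\lambda w$ with $\lambda\ge1$ and a nonzero $w\ge0$. Now put $\Omega=[w]\times\{0\}^{\mathcal N}$, and fix $0<\lambda'<\lambda$. For small $t$, the set $T_m(t\Omega)$ is an interval containing $0$. By (3.9), for $m\in\mathcal S$ its endpoints are at least $\lambda tu_m-o(t)$ and at most $-\lambda tl_m+o(t)$, respectively. So there is $t_0>0$ with

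$$T_m(t\Omega)\supseteq\lambda't\Omega_m\qquad(0<t\le t_0,\ m=1,\dots,n).$$

Every $z\in\lambda't\Omega$ thus has *parents* $z^{(1)},\dots,z^{(n)}\in t\Omega$ with $T_m(z^{(m)})=z_m$. If the parents are errors of stored iterates, then $n$ elementary steps produce the iterate $x^*+z$.

Let $L\ge1$ and $t>0$ satisfy $(\lambda')^jt\le t_0$ for $0\le j\le L$. Let $X_L$ consist of one point of largest norm in $(\lambda')^Lt\Omega$. Going backwards, choose finite sets $X_j\subset(\lambda')^jt\Omega$ containing parents of all points of $X_{j+1}$. Begin with the vectors $x^*+X_0$, and produce the vectors $x^*+X_j$ in round $j$. This run has

$$\varepsilon_0\le t\|w\|,\qquad\|x^{\tau_L}-x^*\|=(\lambda')^Lt\|w\| .$$

If $\omega\ge\omega^*$, Lemma 3.2(ii) allows $\lambda=1$. If (2.4) held, then $L=2k$, a small $t$ and (3.10) would give $(\lambda')^{2k}\le Cq^k$ for all $k$. This is false for $\sqrt q<\lambda'<1$. Under the hypotheses of Lemma 3.2(iii), we may take $\lambda'>1$ and $t=t_0(\lambda')^{-L}$. Letting $L\to\infty$ proves instability. □

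## 4. Local convergence theories

We now determine the admissible values for each method. Put

$$K_\omega=\omega K+(1-\omega)^+\begin{pmatrix}I&0\\0&I\end{pmatrix}+(\omega-1)^+\begin{pmatrix}0&I\\I&0\end{pmatrix}.$$

**Theorem 4.1.** *Let $x^*$ solve the NCP($F$), and assume (A1) and (A2). The values $\omega\in(0,2)$ with $\rho(K_\omega)<1$ form an interval $(0,\omega_{\rm I})$. It is nonempty if and only if $\rho(K)<1$, and then $\omega_{\rm I}>1$. For Method I with $r\ge0$ and $0<\omega<2$, the following hold.*

*(a) If $\max\{r,\omega\}<\omega_{\rm I}$, then $x^*$ is a linear attraction point.*

*(b) If $\omega\ge\omega_{\rm I}$, then $x^*$ is not a linear attraction point.*

*(c) If $\omega>\omega_{\rm I}$ and $\rho(K)\ne1$, then $x^*$ is unstable.*

*In particular, when $r\le\omega$, the solution is a linear attraction point if and only if $\rho(K_\omega)<1$.*

**Proof.** Here $\varphi_m(a,c)=(1-\omega)a+\omega\pi_m(c)$. Maximizing separately in $a$ and $c$ gives $\Phi_\omega(w)=K_\omega w$. Hence $\omega$ is admissible if and only if $\rho(K_\omega)<1$. Since $K_1=K$, the assertions follow from Lemmas 3.2 and 3.3. □

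For Method II we need the function

$$h(u,\gamma)=\max_{0\le t\le u}\Big\{(\omega-1)t-\frac{\omega t^2}{2t+\gamma}\Big\}\qquad(u,\gamma\ge0),$$

where the expression in braces is $0$ at $t=0$. If $\omega\le1$, then $h=0$. If $1<\omega<2$, the expression is concave in $t$, and its maximum is attained at

$$t=\min\Big\{u,\ \frac\gamma2\Big(\sqrt{\frac{\omega}{2-\omega}}-1\Big)\Big\}.$$

The function $h$ is nondecreasing in $\gamma$. Writing the expression as $t\big((\omega-1)\gamma-(2-\omega)t\big)/(2t+\gamma)$ shows that

$$0\le h(u,\gamma)\le(\omega-1)^+\min\{u,\gamma/2\}.\tag{4.1}$$

For $m\in\mathcal Z$ define

$$\mu_m=\begin{cases}\max\Big\{1,\dfrac{\omega d_m}{2d_m-1}\Big\},&d_m\le1,\\[2mm]1+h\Big(1,\dfrac1{d_m-1}\Big),&d_m>1,\end{cases}\qquad\nu_m=\Big(\frac{\omega}{\min\{1,2-d_m\}}-1\Big)^+ .$$

Let $M_\omega$ be the diagonal matrix that multiplies $u_m$ by $\mu_m$ for $m\in\mathcal Z$ and fixes all other components of $w=(u,l)$.

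**Theorem 4.2.** *Let $x^*$ solve the NCP($F$), and assume (A1)–(A4). With $\beta,\gamma$ as in (3.2), consider the inequalities*

$$\begin{aligned}(1-\omega)^+u_m+(\omega-1)^+l_m+\omega\beta_m&<u_m,\\(1-\omega)^+l_m+(\omega-1)^+u_m+\omega\gamma_m&<l_m\end{aligned}\qquad(m\in\mathcal P),\tag{4.2}$$

$$\mu_m\beta_m<u_m,\qquad h(u_m,\gamma_m)<l_m,\qquad\nu_ml_m<u_m\qquad(m\in\mathcal Z).\tag{4.3}$$

*The values $\omega\in(0,2)$ for which they have a solution $u,l>0$ form an interval $(0,\omega_{\rm II})$. It is nonempty if and only if $\rho(K)<1$. For $\omega\le1$, solvability is equivalent to $\rho(M_\omega K)<1$. Assertions (a)–(c) of Theorem 4.1 hold for Method II with $\omega_{\rm II}$ in place of $\omega_{\rm I}$.*

**Proof.** We show that solvability is equivalent to admissibility. For $m\in\mathcal P$, (4.2) states exactly that $-l_m<\varphi_m<u_m$ on $R_m(w)$. Fix $m\in\mathcal Z$, let $w>0$, and omit the subscript $m$. Put $b=d(a-c)$ and $R=[-l,u]\times[-\gamma,\beta]$. We have $\varphi(0,0)=0$, and we compute $\varphi$ elsewhere on four sectors that cover the plane.

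*Sector $S_1$: $a\ge c^+$.* Here $a,b\ge0$, so $\psi=ab/(b+da)$ and

$$\varphi(a,c)=(1-\omega)a+\frac{\omega a^2}{2a-c}.$$

This is nondecreasing in $c$. Hence the minimum of $\varphi$ on $R\cap S_1$ is attained on the side $c=-\gamma$ and equals $-h(u,\gamma)$. By (3.4), $\varphi\le a$ on $S_1$, with equality only if $a=c^+$.

*Sector $S_2$: $0\le a\le c$.* Here $G=b(a-b)$ and $\eta=da+(2d-1)|b|$. Writing $a=(1-\theta)c$ with $0\le\theta\le1$, we find

$$\varphi(a,c)=c\Big(1+(\omega-1)\theta-\frac{\omega(d-1)\theta^2}{1+2(d-1)\theta}\Big).\tag{4.4}$$

For $d\le1$ the bracket is convex in $\theta$, with endpoint values $1$ and $\omega d/(2d-1)$. For $d>1$ its maximum is $1+h(1,1/(d-1))$, by the definition of $h$. In both cases $\max_{0\le a\le c}\varphi(a,c)=\mu c$.

*Sector $S_3$: $c\le a\le0$.* Here $b\ge0$, $G=a(b-a)$ and $\eta=b+(2-d)|a|$. Therefore

$$\varphi(a,c)=|a|\Big(\omega\,\frac{b+|a|}{b+(2-d)|a|}-1\Big)\le\nu|a| .\tag{4.5}$$

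*Sector $S_4$: $a\le\min\{0,c\}$.* For fixed $c$, the quadratic polynomial $Q(a)=a^2-ab+b^2$ is nonnegative on the real line, so $(Q')^2\le2QQ''$. In this sector $G=-Q$ and $\eta=-Q'$. In its interior we thus have $\partial_a\psi=1-QQ''/(Q')^2\le1/2$ and $\partial_a\varphi\ge1-\omega/2>0$. Consequently

$$\varphi(a,c)\le\varphi(\min\{0,c\},c).$$

If $(a,c)\in R$, the point on the right belongs to $R\cap(S_2\cup S_3)$.

We claim that $-l<\varphi<u$ on $R$ if and only if

$$\mu\beta<u,\qquad h(u,\gamma)<l,\qquad\varphi<u\ \text{ on }R\cap S_3.\tag{4.6}$$

Assume that $-l<\varphi<u$ on $R$. The last two conditions are immediate. We have $\beta<u$, since otherwise $(u,u)\in R$ and $\varphi(u,u)=u$. So $R$ contains $[0,\beta]\times\{\beta\}$, and (4.4) gives $\mu\beta<u$.

Conversely, assume (4.6). The lower bound holds on $R\cap S_1$ by the second condition. On the other sectors $a\le c^+$, so (3.4) gives $\varphi\ge a$, with equality only if $a=c^+\ge0$. Hence $\varphi>-l$ on all of $R$. On $R\cap S_1$ we have $\varphi<a\le u$ or $\varphi=c^+\le\beta<u$, because $\mu\ge1$. On $R\cap S_2$ we have $\varphi\le\mu\beta<u$. On $R\cap S_3$ the upper bound is assumed, and on $R\cap S_4$ it follows from the two preceding cases. This proves the claim.

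By (4.5), the inequalities (4.3) imply (4.6). So solvability implies admissibility.

Now suppose that $\Phi_\omega(w)<w$, and write $h_0=h(u,\gamma)$. We show that $\nu h_0<u$. If $d\le1$, then $\nu<1$ and $h_0<u$ by (4.1). If $d>1$, we may assume that $\nu h_0>0$. By (4.1) and (4.6), $h_0\le\min\{l,\gamma\}$, so $(-h_0,-h_0)\in R\cap S_3$. At this point $b=0$, and (4.5) gives $\nu h_0=\varphi(-h_0,-h_0)<u$.

We can therefore replace every $l_m$, $m\in\mathcal Z$, by a number $l_m'$ with

$$h(u_m,\gamma_m)<l_m'\le l_m,\qquad\nu_ml_m'<u_m .$$

This does not increase $\beta$ or $\gamma$, so the new vector satisfies (4.2)–(4.3). Thus admissibility implies solvability.

For $\omega\le1$ we have $h=0$, and the system without the inequalities $\nu_ml_m<u_m$ is equivalent to $M_\omega Kw<w$. The omitted inequalities can be met by decreasing $l_m$, $m\in\mathcal Z$. So solvability is equivalent to $\rho(M_\omega K)<1$. For small $\omega$ we have $M_\omega=I$, and hence $\rho(K)<1$ implies $\omega_{\rm II}>0$. Lemmas 3.2 and 3.3 give the remaining assertions. □

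We next compare these thresholds with the classical bound.

**Corollary 4.3.** *Assume (A1) and (A2), and put $\varrho=\rho(|B|)$.*

*(i) If $\varrho<1$, then $\omega_{\rm I}\ge2/(1+\varrho)$. Equality holds if $\mathcal Z=\emptyset$. The inequality is strict if $\mathcal Z\ne\emptyset$ and $B$ is irreducible of order at least two.*

*(ii) If (A3) holds and $d_m=1$ for all $m\in\mathcal Z$, then $\omega_{\rm II}\ge\omega_{\rm I}$. Equality holds if $\mathcal Z=\emptyset$.*

**Proof.** (i) Let $\hat K_\omega\ge K_\omega$ be obtained by replacing $I_{\mathcal P}$ with $I$ in (3.1). It has the form $\left(\begin{smallmatrix}X&Y\\Y&X\end{smallmatrix}\right)$, where $X,Y\ge0$ and $X+Y=|1-\omega|I+\omega|B|$. It is similar to $\operatorname{diag}(X+Y,X-Y)$, so

$$\rho(\hat K_\omega)=|1-\omega|+\omega\varrho .$$

This proves the first two assertions. In the irreducible case take $\omega=2/(1+\varrho)\in(1,2)$. Then $\hat K_\omega$ is irreducible, because its entries $\omega-1$ link $u_m$ and $l_m$ in both directions. It differs from $K_\omega$ when $\mathcal Z\ne\emptyset$. Hence $\rho(K_\omega)<\rho(\hat K_\omega)=1$.

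(ii) We may assume that $\omega_{\rm I}>1$ for the inequality. Let $1<\omega<\omega_{\rm I}$ and $K_\omega w<w$ with $w>0$. Then (4.2) holds, and for $m\in\mathcal Z$

$$\omega\beta_m+(\omega-1)l_m<u_m,\qquad(\omega-1)u_m<l_m.\tag{4.7}$$

Since $\mu_m=\omega$ and $\nu_m=\omega-1$, (4.7) and (4.1) imply (4.3). If $\mathcal Z=\emptyset$, the two criteria coincide. □

The hypotheses of Theorem 4.1 in [1] imply (A1), (A2) and $\mathcal Z=\emptyset$, and those of Theorem 4.2 in [1] also imply (A3). Moreover, $|B|$ is a principal submatrix of $|D|^{-1}|D-A|$. So Corollary 4.3 recovers both theorems on the whole range (1.1). The following examples show the gain. In both we take $F^{(i)}(x;y)=F(y)$ and $H^{(i)}_{mm}=1$.

**Example 1.** Let $F(x)=(I-B)x$ and $x^*=0$, where $B\ge0$ has zero diagonal and $0<\varrho=\rho(B)<1$. All indices are degenerate. For $1<\omega<2$, eliminating $l$ from (4.7) leaves $Bu<(2-\omega)u$. The system (4.3) reduces to $\omega Bu<u$, since its other inequalities hold with $l=u$. Hence

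$$\frac2{1+\varrho}\ <\ \omega_{\rm I}=2-\varrho\ <\ \omega_{\rm II}=\min\Big\{2,\frac1\varrho\Big\}.$$

For $\varrho=1/2$ the three numbers are $4/3$, $3/2$ and $2$.

**Example 2.** Let $x^*=(1,0)^T$ and $F(x)=A(x-x^*)$, where $A=\left(\begin{smallmatrix}1&\kappa\\-\kappa&1\end{smallmatrix}\right)$ and $\kappa\ge1$. This is not an H-matrix, and $\varrho=\kappa$ can be arbitrarily large. However, $K$ maps $(u_1,u_2,l_1,l_2)$ to $(\kappa l_2,\kappa u_1,\kappa u_2,0)$ and is nilpotent. So $x^*$ is a linear attraction point of both methods for all $0\le r\le1$ and $0<\omega\le1$.

The diagonal conditions cannot be weakened at a degenerate index that is coupled to another variable. Condition (A4) can, however, be avoided by scaling.

**Theorem 4.4.** *(i) Assume (A2), and also (A3) for Method II. Let $m\in\mathcal Z$, and suppose that $A_{mj}\ne0$ for some $j\ne m$. The following hold for all $r\ge0$ and $\omega>0$.*

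- *If $d_m\le0$, then $x^*$ is not a linear attraction point of Method I.*
- *If $0<d_m\le1/2$ or $d_m\ge2$, then $x^*$ is not a linear attraction point of Method II.*
- *If $0<d_m<1/2$ or $d_m>2$, then (2.3) is undefined at starting vectors arbitrarily close to $x^*$.*

*(ii) Assume (A1)–(A3), and let $H^{(i)}_{mm}(x^*;x^*)\ne0$ for $m\in\mathcal N\cap J_i$. Replace $(f,H)$ in (2.3) by $(f/|H|,\operatorname{sign}H)$. Then Theorem 4.2 holds for the resulting method without (A4), with $\mu_m=\max\{1,\omega\}$ and $\nu_m=(\omega-1)^+$. Its threshold is at least $\omega_{\rm I}$.*

**Proof.** (i) The linear mapping $z\mapsto(a,b)=(z_m,(Az)_m)$ is onto $R^2$. Start from $x^0=x^*+tz$ with small $t>0$. In the first step, let only one processor work, one with $e_m^{(i)}>0$, and let it treat only $m$. Then (2.4) requires $\hat x_m=O(t)$.

For Method I take $(a,b)=(0,-1)$. A root $\xi$ must satisfy $\xi\ge0$ and $f_m^{(i)}\ge0$. But for $0\le\xi=O(t)$ we have $f_m^{(i)}=-t+d_m\xi+o(t)<0$.

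For Method II take $(a,b)=(1-2d_m,-d_m)$ if $d_m\le1/2$, and $(a,b)=(-1,d_m-2)$ if $d_m\ge2$. In both cases $\eta(a,b,d_m)=0$ and $G(a,b)<0$. The numerator in (2.3) is $t^2(G(a,b)+o(1))$ and the denominator is $o(t)$. So the correction is undefined or is not $O(t)$.

If in addition $d_m\ne1/2,2$, then (2.1) shows that $\eta(\cdot,b,d_m)$ changes sign at $a$. Let $z$ vary on a corresponding short segment. For small $t$, the numerator in (2.3) is negative on the whole segment, while the continuous denominator has opposite signs at its ends. The denominator therefore vanishes at some point of the segment.

(ii) For $m\in\mathcal Z$ the scaled pair is $(z_m-c+o(\varepsilon),1)$. For $m\in\mathcal P$ it is $\operatorname{sign}(d_m)\,(z_m-c+o(\varepsilon),1)$. For $m\in\mathcal N$ its first entry tends to a positive number. The proof of Lemma 3.1 thus applies with $d_m$ replaced by $1$ in (3.3), while $c$ and $B$ are unchanged. The proofs of Lemmas 3.2 and 3.3, Theorem 4.2 and Corollary 4.3(ii) then apply with these functions $\psi_m$. □

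The divergent runs of Lemma 3.3 begin with several stored vectors. In the following cases one vector is enough to prove necessity.

**Theorem 4.5.** *Consider Method I with $0<\omega<2$ under (A1)–(A2), or Method II with $0<\omega\le1$ under (A1)–(A4). If the requirement of Definition 2.1 holds for the runs with $p_0=0$, then $\omega<\omega_{\rm I}$ or $\omega<\omega_{\rm II}$, respectively.*

**Proof.** Put $W=K_\omega$ for Method I and $W=M_\omega K$ for Method II. We must show that $\rho(W)<1$.

Fix a finite sequence of elementary steps and start from $x^*+tz$, where $z$ vanishes on $\mathcal N$. As $t\downarrow0$, the errors divided by $t$ converge to those of the *model iteration*, in which the remainder in (3.9) is dropped. So the model iteration also satisfies (2.4).

Associate with $w=(u,l)\ge0$ the three error vectors $u$, $-l$ and $0$. We claim that one round of the model iteration can produce from them the three vectors associated with $Ww$, to any desired accuracy. The zero vector reproduces itself. Every vertex of $[w]$ can be read, since the delays may depend on the component.

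For Method I, $\varphi_m(z_m,(Bz)_m)$ is monotone in each $z_j$. Its extrema on $[w]$ are attained at vertices, which proves the claim.

For Method II, read the components other than $m$ so that $c=\beta_m$, or $c=-\gamma_m$ when $m\in\mathcal P$. Starting from $a=0$, we can iterate $a\mapsto\varphi_m(a,c)$. For $m\in\mathcal P$ the iterates tend to $c$. For $m\in\mathcal Z$ with $\mu_m=1$, they increase to $\beta_m$ by (3.4) and (4.4). For $m\in\mathcal Z$ with $\mu_m>1$, the first iterate is $\mu_m\beta_m$. The remaining components of $Ww$ are zero. This proves the claim.

Now let $w$ be a unit coordinate vector. Its associated vectors are $0$ and a signed unit vector $z$, supported at some $m$. Start from $z$. Repeated steps at $m$ multiply the error by $1-\omega$, or by $1-\omega/2$ for Method II and $m\in\mathcal Z$. They therefore produce an arbitrarily good approximation of $0$. Follow these steps by $2k+1$ rounds as in the claim.

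Each round depends continuously on its inputs. Choosing the accuracies from the last round backwards, we can make the last round approximate the vectors associated with $W^{2k+1}w$ as closely as we wish. By (3.10) and (2.4),

$$\|W^{2k+1}w\|\le Cq^k .$$

This holds for all $k$ and all unit coordinate vectors $w$, so $\rho(W)<1$. □

We have not decided whether Theorem 4.5 extends to Method II with $\omega>1$ at a degenerate solution. Nor do our theorems cover $\omega\ge2$, or the case in which $\omega$ is below the threshold and $r$ is not.

Finally, the AOR-Newton, AOR-chord and AOR-Steffensen methods of [1] correspond to

$$H_{mm}^{(i)}(x;y)=\int_0^1\frac{\partial f_m^{(i)}}{\partial y_m}\big(x;\,y+\theta\Delta_m^{(i)}(x;y)\,\mathbf e_m\big)\,d\theta ,$$

where $\mathbf e_m$ is the $m$th unit vector and $\Delta_m^{(i)}$ is zero, the difference step, or $f_m^{(i)}$, respectively. Assumption (A3) holds whenever $\Delta_m^{(i)}$ is continuous and vanishes at $(x^*;x^*)$ for $m\in\mathcal S$. This is automatic for the Newton and Steffensen choices. Under (A1), (A2) and (A4), these two methods and every chord method with such a step therefore have the same threshold $\omega_{\rm II}$.
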